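# On Hyperbolic Maximal Convex Subcones of the $P_0$-Matrix Cone

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang, Xiu and Han proved that the cone of $n\times n$ nonsymmetric positive semidefinite (NS-psd) matrices is hyperbolic and is a maximal convex subcone of the $P_0$-matrix cone. In this paper, we ask which other full-dimensional cones have both properties, for $n\ge2$. Firstly, we classify the irreducible hyperbolic polynomials of a matrix variable whose gradient has rank at most one on their zero set. Secondly, we prove that a cone with both properties is either a positive row scaling of the NS-psd cone, which has degree $n$, or has degree at least $2n-1$ and a minimal polynomial with at least three irreducible factors. Finally, we construct such a cone with degree $4n-4$ and four factors, so the degree bound is optimal up to a factor of two.

**Keywords:** Nonsymmetric positive semidefinite matrix; $P_0$-matrix; maximal convex subcone; hyperbolic polynomial; dual variety.

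**AMS subject classification:** 52A20, 15B48, 14P10, 90C25.

## 1 Introduction

Let $n\geq 2$, and let $\mathcal M^n$ be the space of real $n\times n$ matrices with $\langle X,Y\rangle=tr(X^TY)$. We write $X^s=(X+X^T)/2$, and $X\succeq0$ when $X^s$ is positive semidefinite. The matrices $X\succeq 0$ form the NS-psd cone $\mathcal M^n_+$. It lies in the nonconvex cone $\mathcal P_0$ of matrices with nonnegative principal minors. A *maximal convex subcone* of $\mathcal P_0$ is a convex cone in $\mathcal P_0$ that lies in no larger one. Thus it is a convex sufficient condition for the $P_0$-property that cannot be weakened.

Wang, Xiu and Han [12] proved that $\mathcal M^n_+$ is the hyperbolic cone of $\det X^s$, a polynomial of degree $n$. They also proved that it is the only maximal convex subcone of $\mathcal P_0$ containing the symmetric positive definite matrices. Hyperbolicity and maximality pass to the *row scalings* $D\mathcal M^n_+$, where $D$ is a positive diagonal matrix. The other maximal subcones in [12] consist of triangular matrices and have empty interior.

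One may hope to improve on these results by finding a full-dimensional maximal subcone with a simpler hyperbolic polynomial, or a different one with an equally simple polynomial. Neither exists. For maximal convex subcones of $\mathcal P_0$ with nonempty interior, we prove the following.

- A hyperbolic one has degree at least $n$. Equality holds only for the cones $D\mathcal M^n_+$, and these are also the only ones defined by an irreducible hyperbolic polynomial (see Theorem 4.3).

- Every other hyperbolic one has degree at least $2n-1$, and its minimal polynomial has at least three irreducible factors (see Theorem 4.3).

- There is a hyperbolic one with degree $4n-4$ and four factors (see Theorem 5.2).

- There is one that is not hyperbolic, although its boundary lies on an irreducible algebraic hypersurface (see Theorem 5.3).

Related maximal cones have been studied under different hypotheses. The Lyapunov cones $\{X:HX+X^*H\succ0\}$ were studied by Cohen and Lewkowicz [3] and characterized by Ando [1], through conditions that include closure under inversion. Carnicer, Goodman and Peña [2] studied the weakest linear conditions on the rows that force a positive determinant. On the algebraic side, the closest result is due to Kummer and Sinn [7, Theorem 3.10]: a hyperbolic hypersurface whose dual variety is a curve is a cone over a plane curve. Lemma 3.2 below gives a restriction on dual varieties of every dimension. We assume no determinantal representation, and hyperbolic cones need not have one [9].

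Section 2 collects the background. In Section 3, we classify the irreducible hyperbolic polynomials with rank-one gradient. In Section 4, we show that maximality forces this rank condition, and we prove the lower bound. The examples are given in Section 5.

## 2 Preliminaries

In this section, we recall the facts that we need and fix the notation.

**$P_0$-matrices** The cone $\mathcal P_0$ is closed, and its interior consists of the matrices with positive principal minors. A $P_0$-matrix has no negative eigenvalue. Adding a nonnegative diagonal matrix, or multiplying by a positive diagonal matrix, preserves $\mathcal P_0$. See [4, 12].

**Hyperbolic cones** A real homogeneous polynomial $p$ on $\mathbb R^N$ is *hyperbolic* with respect to $e$ if $p(e)\ne0$ and $t\mapsto p(te-x)$ has only real roots for each $x\in\mathbb R^N$. Its *hyperbolic cone* $\Lambda(p,e)$ consists of those $x$ for which the roots are nonnegative. This cone is closed and convex, and its interior is the component of $\{p\neq0\}$ containing $e$. Any interior point can replace $e$ without changing the cone. Factors of $p$ are hyperbolic, and $\Lambda(pq,e)=\Lambda(p,e)\cap\Lambda(q,e)$. See [5, 11]. In particular, a hyperbolic cone in $\mathcal M^n$ has nonempty interior.

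A hyperbolic polynomial of least degree with $\Lambda(p,e)=\mathcal K$ is a *minimal polynomial* of $\mathcal K$, and its degree is the *degree* of $\mathcal K$. We write $Z(p)$ for the complex zero set of $p$. The next lemma is standard.

**Lemma 2.1** *Let $p=p_1\cdots p_s$ be a minimal polynomial of $\mathcal K=\Lambda(p,e)$, with each $p_j$ irreducible over $\mathbb R$. Then the following statements are true:*

*(i) Each $p_j$ is irreducible over $\mathbb C$.*

*(ii) There is a Zariski dense subset of $Z(p_j)$ consisting of boundary points $x$ of $\mathcal K$ at which $\nabla p_j(x)\neq0$ and $\nabla p_j(x)^\perp$ is the only supporting hyperplane.*

*(iii) $p$ divides every polynomial that vanishes on the boundary of $\mathcal K$.*

**Proof.** Put $\mathcal K_i=\Lambda(p_i,e)$ and $U=\bigcap_{i\ne j}int(\mathcal K_i)$. The open convex set $U$ contains $e$, and by minimality it is not contained in $\mathcal K_j$. So $U\cap bd(\mathcal K_j)$ is a semialgebraic set of dimension $N-1$.

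If $p_j$ split over $\mathbb C$, its real zeros would lie in the intersection of two distinct conjugate irreducible hypersurfaces, which has dimension $N-2$. This proves (i). It follows that $U\cap bd(\mathcal K_j)$ is Zariski dense in $Z(p_j)$. Near any of its points with $\nabla p_j\ne0$, the cone $\mathcal K$ is one side of a smooth hypersurface. This proves (ii). The $p_j$ are pairwise nonproportional by minimality, so (iii) follows. □

By (iii), the minimal polynomial is unique up to a scalar, and an irreducible hyperbolic polynomial is minimal for its cone.

**Dual varieties** We extend $\langle\cdot,\cdot\rangle$ bilinearly to $\mathbb C^N$. Let $p$ be homogeneous and irreducible over $\mathbb C$. Its *dual variety* $V\subseteq\mathbb P(\mathbb C^N)$ is the Zariski closure of
$$\{[\nabla p(x)]:\ p(x)=0,\ \nabla p(x)\ne0\}.$$
It is irreducible. For $\xi$ in its smooth locus $V_{reg}$, let $T_\xi\subseteq\mathbb C^N$ be the tangent space to the cone over $V$ along $\xi$. The biduality theorem [6, Chapter 1] says that the sets
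$$\{(x,[\nabla p(x)]):p(x)=0,\ \nabla p(x)\neq0\}\quad\text{and}\quad \mathcal N=\{(x,\xi):\xi\in V_{reg},\ x\perp T_\xi\}$$
have the same Zariski closure. In particular,
$$x\perp T_\xi\ \Rightarrow\ p(x)=0,\tag{2.1}$$
and if moreover $\nabla p(x)\ne0$, then $\xi=[\nabla p(x)]$.

**Basic notations**

$int(\mathcal K)$, $bd(\mathcal K)$, $\mathcal K^*$: the interior, boundary and dual cone of $\mathcal K$.

$\mathcal S^m$: the real symmetric matrices of order $m$.

$\mathcal I_+$: the nonnegative diagonal matrices in $\mathcal M^n$.

$e_i$: the $i$-th unit vector.

$u\parallel v$: the nonzero vectors $u$ and $v$ are proportional.

## 3 Hyperbolic polynomials with rank-one gradient

In this section, $p$ is an irreducible hyperbolic polynomial and $V$ is its dual variety. Hyperbolicity is used through two lemmas. The first is essentially contained in Plaumann, Sinn and Weis [10, Section 4], and we recall the argument.

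**Lemma 3.1** *Let $p$ be hyperbolic with respect to $e$. The real points of $V$ are Zariski dense in $V$. The Euclidean closure of the set of real points of $V_{reg}$ does not meet the hyperplane $e^\perp$.*

**Proof.** The first claim follows from Lemma 2.1 (ii).

Put $\mathcal K=\Lambda(p,e)$, and let $x$ be a real zero of $p$ with $\nabla p(x)\ne0$. Then $\langle\nabla p(x),e'\rangle\ne0$ for every hyperbolicity direction $e'$ [10, Corollary 4.3], and so for every $e'\in int(\mathcal K)$. Hence $[\nabla p(x)]$ lies in $\mathbb P(\mathcal K^*)$, a compact set that misses $e^\perp$.

Now let $\xi\in V_{reg}$ be real. The vector bundle $\mathcal N$ is smooth, irreducible and defined over $\mathbb R$. So its real points over any Euclidean neighborhood of $\xi$ are Zariski dense in it. They therefore include a pair $(x,\xi')$ with $\nabla p(x)\neq0$, and then $\xi'\in\mathbb P(\mathcal K^*)$. Thus $\xi\in\mathbb P(\mathcal K^*)$, and the second claim follows. □

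**Lemma 3.2** *For all $\xi,\eta\in V_{reg}$, we have $T_\xi\cap T_\eta\ne\{0\}$.*

**Proof.** First take $\eta=\bar\xi$, so that $T_\eta=\overline{T_\xi}$. Suppose that the intersection is zero. Then there is $y\in\mathbb C^N$ with
$$\langle y,t\rangle=\mathrm i\langle e,t\rangle,\qquad \langle y,\bar t\rangle=-\mathrm i\langle e,\bar t\rangle\qquad\text{for all }t\in T_\xi .$$
Conjugating the second equation shows that $\bar y$ also satisfies the first. Hence $x=\mathrm{Re}\,y$ satisfies $x-\mathrm ie\perp T_\xi$. By (2.1), $p(x-\mathrm ie)=0$, which contradicts hyperbolicity.

The pairs with $T_\xi\cap T_\eta\neq\{0\}$ form a Zariski closed subset of the irreducible variety $V_{reg}\times V_{reg}$. It remains to see that the pairs $(\xi,\bar\xi)$ are Zariski dense. If $\psi$ is a local holomorphic parametrization of $V_{reg}$, then $(s,t)\mapsto(\psi(s),\overline{\psi(\bar t)})$ is one of $V_{reg}\times V_{reg}$. A holomorphic function of $(s,t)$ that vanishes for $t=\bar s$ is zero. This completes the proof. □

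Varieties whose tangent spaces meet pairwise are a classical subject in the theory of secant varieties [14]. We need the case where $V$ consists of matrices of rank one, and we treat it directly.

**Definition 3.3** *Let $p$ be irreducible and hyperbolic on $\mathcal M^n$ with respect to $E$. We say that $p$ and its cone are*

*(i) of* block type and size $m$ *if there are real $n\times m$ matrices $A,B$ of rank $m$ and a scalar $c$ with*
$$p(X)=c\det(A^TXB)^s,\qquad\Lambda(p,E)=\{X:A^TXB\succeq0\};$$

*(ii) of* row type *if $\deg p\ge2$ and $p(X)$ depends only on $X^Ta$, for some $a\in\mathbb R^n$;*

*(iii) of* column type *if $\deg p\ge2$ and $p(X)$ depends only on $Xb$, for some $b\in\mathbb R^n$.*

**Theorem 3.4** *Let $p$ be irreducible and hyperbolic on $\mathcal M^n$ with respect to $E$. If $\nabla p(X)$ has rank at most one for all $X\in Z(p)$, then $p$ is of block, row or column type.*

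**Proof.** If $p$ is linear, then $p(X)=w^TXv$, which is of block type and size one. Let $\deg p\geq2$. Every point of $V$ has the form $[wv^T]$. Define $\pi_1[wv^T]=[w]$ and $\pi_2[wv^T]=[v]$ on $V$, and put $V_i=\pi_i(V)$.

Suppose that $V_1$ is a point $[a]$. Since $V$ is invariant under conjugation, we can take $a$ real. If $Y^Ta=0$, then $\langle\nabla p,Y\rangle$ vanishes on $Z(p)$. Its degree is less than that of $p$, so it is zero. Hence $p$ is of row type. Similarly, $p$ is of column type if $V_2$ is a point.

Assume from now on that $V_1$ and $V_2$ have positive dimension. Let $\xi=[wv^T]$ and $\eta=[w'v'^T]$ be smooth points with $w\nparallel w'$ and $v\nparallel v'$. Elements of $T_\xi$ have the form $xv^T+wy^T$, and elements of $T_\eta$ have the form $xv'^T+w'y^T$. A matrix of both forms is a combination of $w'v^T$ and $wv'^T$. So Lemma 3.2 gives $(\alpha,\beta)\neq(0,0)$ with
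$$\alpha\,w'v^T+\beta\,wv'^T\in T_\xi\cap T_\eta.\tag{3.1}$$
Let $V^\circ\subseteq V_{reg}$ be the dense open set on which $\pi_1$ and $\pi_2$ are submersions into the smooth loci of $V_1$ and $V_2$.

*Step 1: a general fiber of $\pi_2$ is a linear space.* For general $[v]\in V_2$, each component of $F=\pi_2^{-1}[v]$ meets $V^\circ$ and has dimension $k=\dim V-\dim V_2$. At $\xi\in F\cap V^\circ$ the fiber is smooth, with projective tangent space
$$\mathbb T_\xi F=\mathbb P(T_\xi\cap\mathbb C^nv^T).$$

Take distinct points $\xi=[wv^T]$ and $\eta=[w'v^T]$ of $F\cap V^\circ$. As $F\ne V$, the point $\eta$ is a limit of points of $V_{reg}\setminus F$. Apply (3.1) to $\xi$ and these points, with $|\alpha|^2+|\beta|^2=1$, and pass to a convergent subsequence. We obtain
$$\alpha\,w'v^T+\beta\,wv^T\in T_\xi\cap T_\eta,\qquad(\alpha,\beta)\ne(0,0).$$
Since $wv^T\in T_\xi$ and $w'v^T\in T_\eta$, it follows that $\eta\in\mathbb T_\xi F$ or $\xi\in\mathbb T_\eta F$.

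Let $F'$ and $F''$ be components of $F$, possibly equal. The product $(F'\cap V^\circ)\times(F''\cap V^\circ)$ is irreducible, so one of these two closed conditions holds on all of it. After exchanging the names if necessary, $F''\subseteq\mathbb T_\xi F$ for all $\xi\in F'\cap V^\circ$. Both sides have dimension $k$, so $F''=\mathbb T_\xi F$, which contains $\xi$. Thus $F'=F''$, and $F$ is a linear space.

*Step 2: $\pi_1$ and $\pi_2$ are birational onto their images.* By Lemma 3.1, we can choose the general point $[v]$ in Step 1 to be real. Then $F$ is a linear space defined over $\mathbb R$, and each of its real points is a limit of real points of $V^\circ$. If $k\ge1$, then $F$ has a real point on $E^\perp$, contrary to Lemma 3.1. So $F$ is a single point, and $\pi_2$ is birational. The same argument applies to $\pi_1$.

*Step 3: $\varphi=\pi_1\circ\pi_2^{-1}$ is a projective linear map.* Shrink $V^\circ$ so that both projections map it isomorphically onto open sets, and fix $\xi=[wv^T]\in V^\circ$. The differentials of $\pi_1$ and $\pi_2$ at $\xi$ send the tangent vector (3.1) to $\alpha w'$ modulo $w$ and to $\beta v'$ modulo $v$. Both differentials are injective, so $\alpha\beta\ne0$.

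Hence a general point $[w']$ of $V_1$ lies in the tangent space of $V_1$ at $[w]$. So $V_1$ is a linear space, and likewise $V_2$. Denote their common dimension by $m-1$.

Moreover, $d\varphi$ sends the direction from $[v]$ to $[v']$ to the direction from $[w]$ to $[w']=\varphi[v']$. Therefore $\varphi$ maps a general line $\ell\subseteq V_2$ through $[v]$ into a line. Write $\varphi$ in terms of forms of degree $\delta$ without a common factor. Their common zeros have codimension at least two and do not include $[v]$, so $\ell$ avoids them. Then $\varphi|_\ell$ is a map of degree $\delta$ between two lines. It is generically injective, so $\delta=1$.

*Step 4: the polynomial.* The spaces $V_1,V_2$ and the map $\varphi$ are invariant under conjugation. So there are real $n\times m$ matrices $A,B$ of rank $m$ with
$$V=\{[Az(Bz)^T]:0\ne z\in\mathbb C^m\}.$$
The tangent space at $z$ consists of the matrices $Ay(Bz)^T+Az(By)^T$. A matrix $X$ is orthogonal to all of them if and only if $(A^TXB)^sz=0$. By (2.1), $p$ vanishes wherever $\det(A^TXB)^s$ does. The latter polynomial is irreducible, because the symmetric determinant is irreducible and $X\mapsto(A^TXB)^s$ maps onto $\mathcal S^m$. Hence $p=c\det(A^TXB)^s$.

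By Lemma 3.1, $z^TA^TEBz\ne0$ for real $z\neq0$. Replacing $A$ by $-A$ if necessary, we make $(A^TEB)^s$ positive definite. Then $\Lambda(p,E)=\{X:A^TXB\succeq0\}$. □

## 4 A lower bound on the degree

In this section, we apply Theorem 3.4 to maximal convex subcones. The link is that such a cone is cut out by inequalities of rank one.

**Lemma 4.1** *Let $\mathcal K\subseteq\mathcal M^n$ be a convex cone with nonempty interior. The following statements are true:*

*(i) If $\mathcal I_+\subseteq\mathcal K$ and all matrices in $int(\mathcal K)$ are nonsingular, then $\mathcal K\subseteq\mathcal P_0$.*

*(ii) If $\mathcal K$ is a maximal convex subcone of $\mathcal P_0$, then $\mathcal I_+\subseteq\mathcal K$, and each point of $bd(\mathcal K)$ has a supporting hyperplane whose normal has rank one.*

**Proof.** (i) Let $X\in int(\mathcal K)$. The determinant has no zero on $X+\mathcal I_+\subseteq int(\mathcal K)$, and it is positive at $X+tI$ for large $t$. So it is positive on $X+\mathcal I_+$. Adding $t$ to the diagonal entries outside a given index set and letting $t\to\infty$ shows that the corresponding principal minor of $X$ is nonnegative. Since $\mathcal P_0$ is closed, $\mathcal K\subseteq\mathcal P_0$.

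(ii) The convex cone $\mathcal K+\mathcal I_+$ lies in $\mathcal P_0$, so it equals $\mathcal K$. Let $\mathcal R$ be the compact set of matrices in $\mathcal K^*$ with rank one and norm one.

For $v\neq0$, the set $\{Xv:X\in int(\mathcal K)\}$ is open and convex and does not contain $0$. By separation, there is $w$ with $wv^T\in\mathcal R$. By compactness,
$$int(\mathcal R^*)=\{X:\langle R,X\rangle>0\ \text{ for all }R\in\mathcal R\}.$$
Hence no matrix in $int(\mathcal R^*)$ annihilates any $v\neq 0$. By (i), $\mathcal K\subseteq\mathcal R^*\subseteq\mathcal P_0$. Thus $\mathcal K=\mathcal R^*$, and each boundary point is orthogonal to some $R\in\mathcal R$. □

Next we show that cones of the three types must have large total degree if their intersection excludes singular matrices from its interior.

**Proposition 4.2** *Let $\mathcal K\subseteq\mathcal M^n$ be a finite intersection of cones of block, row or column type, with all block sizes less than $n$. Suppose that $int(\mathcal K)\neq\emptyset$ and that $\det X>0$ on $int(\mathcal K)$. Then there are at least three cones, and their degrees add up to at least $2n-1$.*

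**Proof.** Multiplying $\mathcal K$ on the left by the inverse of an interior point preserves the hypotheses. So we assume $I\in int(\mathcal K)$.

Let the block cones be $\mathcal K_j=\{X:A_j^TXB_j\succeq0\}$ for $1\le j\le r$, with sizes $m_1\ge\dots\ge m_r$, and put $M=\sum m_j$. Let the row and column cones belong to the vectors $a_1,\dots,a_\rho$ and $b_1,\dots,b_\kappa$, respectively. Define
$$G=\{a_1,\dots,a_\rho\}^\perp,\qquad H=\{b_1,\dots,b_\kappa\}^\perp.$$
We first observe:
$$\text{no nonzero }g\in G,\ h\in H\text{ satisfy }\ \big(A_j^Tg=0\text{ or }B_j^Th=0\big)\ \text{ for every }j.\tag{4.1}$$
Indeed, for such a pair, adding $tgh^T$ preserves $int(\mathcal K)$ for all real $t$. Choose $X\in int(\mathcal K)$ with $h^TX^{-1}g\neq0$. Then $\det(X+tgh^T)=(1+th^TX^{-1}g)\det X$ has a real root, a contradiction.

If there are at most two cones, then a pair excluded by (4.1) exists. We use $g$ for one cone and $h$ for the other, except when both have row type or both have column type. In those two cases $n\geq3$, because binary forms of degree at least two are reducible over $\mathbb C$, and so $G$ and $H$ are nonzero. This proves the first claim.

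The total degree is at least $M+2\rho+2\kappa$. Suppose, for a contradiction, that
$$M+2\rho+2\kappa\le2n-2.\tag{4.2}$$
Then $G$ and $H$ are nonzero, so $r\ge1$ by (4.1).

*Step 1: $2m_1\le M+\rho+\kappa$.* Otherwise $(M-m_1)+\rho+\kappa<m_1$. Counting linear equations, we find $z\ne0$ such that $v=B_1z$ and $w=A_1z$ satisfy
$$v\in G,\qquad w\in H,\qquad A_j^Tv=0\quad(j\ge2).$$
The matrix $C=A_1^TB_1$ has positive definite symmetric part. So we can scale $z$ to have $w^Tv=z^TCz=1$.

Consider $W=I-vw^T$, a rank reduction in the sense of Wedderburn [13]. The conditions defining the cones other than $\mathcal K_1$ take the same values at $W$ as at $I$. So $W$ is interior to each of those cones. For $y\in\mathbb R^{m_1}$, put $y'=y-(z^TCy)z$. Then $z^TCy'=0$, and hence
$$y^TA_1^TWB_1y=y^TCy-(y^TCz)(z^TCy)=y^TCy'=y'^TCy'\ge0.$$
Thus $W\in\mathcal K_1$.

Since $m_1<n$, there is $g\neq0$ with $A_1^Tg=0$. As $C$ is invertible, $g$ is not in the range of $B_1$. So there is $h$ with $B_1^Th=0$ and $h^Tg=1$. Note that $w^Tg=h^Tv=0$. Put
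$$W_\varepsilon=W+\varepsilon(gw^T+vh^T).$$
Then $A_1^TW_\varepsilon B_1=A_1^TWB_1$, so $W_\varepsilon\in\mathcal K$ for small $\varepsilon>0$. But $W_\varepsilon v=\varepsilon g$ and $W_\varepsilon g=g+\varepsilon v$, while $W_\varepsilon$ is the identity on the complementary space $\{w,h\}^\perp$. Hence $\det W_\varepsilon=-\varepsilon^2<0$, a contradiction.

*Step 2: $m_1<n-\rho$.* Otherwise (4.2) gives $\rho+M-m_1\le n-2$. So some nonzero $g\in G$ satisfies $A_j^Tg=0$ for all $j\ge2$. By (4.1), $B_1^T$ is injective on $H$, and so $m_1\ge n-\kappa$. Then
$$2m_1\ge2n-\rho-\kappa>M+\rho+\kappa,$$
which contradicts Step 1.

*Step 3: a family of subspaces.* Let $\gamma\subset\mathbb R^r$ be a polygonal path from $\mathbf 1=(1,\dots,1)$ to $-\mathbf 1$ that moves the coordinates from $1$ to $-1$ one at a time. For $\lambda\in\gamma$, define
$$\Sigma_\lambda=\{(g,h)\in G\times H:\ A_j^Tg=\lambda_jB_j^Th,\ \ j=1,\dots,r\}.$$
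By (4.2), $\dim\Sigma_\lambda\ge2n-\rho-\kappa-M\ge2$.

Both components of a nonzero element of $\Sigma_\lambda$ are nonzero. Indeed, an element $(g,0)$, together with any nonzero $h\in H$, would violate (4.1). For an element $(0,h)$, choose $k$ such that $\lambda_j\ne0$ for all $j\ne k$. Then $B_j^Th=0$ for $j\ne k$. By Step 2, some nonzero $g\in G$ has $A_k^Tg=0$, and again (4.1) is violated.

We claim that
$$h^Tg\ne0\qquad\text{for all nonzero }(g,h)\in\Sigma_\lambda.\tag{4.3}$$
Suppose that $h^Tg=0$, and take $(g',h')\in\Sigma_\lambda$ independent of $(g,h)$. By the preceding paragraph, $g\neq0$ and $h,h'$ are independent. Put $Y=gh'^T-g'h^T$. Each $A_j^TYB_j$ is antisymmetric, each $Y^Ta_i$ is zero, and each $Yb_i$ is zero. So adding any real multiple of $Y$ preserves $int(\mathcal K)$.

Choose $x$ close to $g$ with $h^Tx=0$ and $h'^Tx\ne0$. Then choose $X\in int(\mathcal K)$ close to $I$ with $Xx=g$. We have $Yx=(h'^Tx)g$, so $X-Y/(h'^Tx)$ annihilates $x$. This is a singular matrix in $int(\mathcal K)$, which proves (4.3).

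*Step 4: a change of sign.* The unit sphere of $\Sigma_\lambda$ is connected. By (4.3), $h^Tg$ has a constant sign $s(\lambda)$ on it. If $\lambda^{(l)}\to\lambda$ in $\gamma$, then any sequence of unit vectors from the spaces $\Sigma_{\lambda^{(l)}}$ has a subsequence converging to a unit vector of $\Sigma_\lambda$. Hence $s$ is continuous, and so constant, on $\gamma$.

However, $(g,h)\mapsto(g,-h)$ maps $\Sigma_{\mathbf 1}$ onto $\Sigma_{-\mathbf 1}$, so $s(-\mathbf 1)=-s(\mathbf 1)$. This contradiction shows that (4.2) is false. □

We can now prove the main result.

**Theorem 4.3** *Let $n\geq2$. Let $\mathcal K$ be a maximal convex subcone of $\mathcal P_0$ that is a hyperbolic cone in $\mathcal M^n$, with minimal polynomial $p$. Then every irreducible factor of $p$ is of block, row or column type, and exactly one of the following holds:*

*(i) $\mathcal K=D\mathcal M^n_+$ for a positive diagonal matrix $D$, and $p$ is a scalar multiple of $\det(D^{-1}X)^s$, which is irreducible of degree $n$.*

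*(ii) $p$ has at least three irreducible factors, and $\deg p\ge2n-1$.*

**Proof.** Let $p_j$ be an irreducible factor of $p$. By Lemmas 2.1 (ii) and 4.1 (ii), the $2\times2$ minors of $\nabla p_j$ vanish on a Zariski dense subset of $Z(p_j)$. So they vanish on $Z(p_j)$, and Theorem 3.4 gives the first claim.

If no factor is of block type and size $n$, then Proposition 4.2 gives (ii).

Otherwise $\mathcal K\subseteq\{X:A^TXB\succeq0\}$ with $A$ and $B$ invertible. After a congruence by $B^{-1}$, this condition reads $TX\succeq0$, where $T=B^{-T}A^T$. By Lemma 4.1 (ii), $e_ie_i^T\in\mathcal K$. Thus $(u^TTe_i)u_i\ge0$ for all $u\in\mathbb R^n$, which forces $Te_i$ to be a positive multiple of $e_i$. So $D=T^{-1}$ is positive diagonal, and $\mathcal K\subseteq D\mathcal M^n_+\subseteq\mathcal P_0$. Maximality gives (i). □

In particular, the same gap holds for the order of a linear matrix inequality.

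**Corollary 4.4** *Let $\mathcal L:\mathcal M^n\to\mathcal S^d$ be linear, with $d\le2n-2$. If $\mathcal K=\{X:\mathcal L(X)\succeq0\}$ is a maximal convex subcone of $\mathcal P_0$ with nonempty interior, then $\mathcal K=D\mathcal M^n_+$ for a positive diagonal matrix $D$.*

**Proof.** Take $E\in int(\mathcal K)$. For any $X$, we have $\mathcal L(E\pm\varepsilon X)\succeq0$ for small $\varepsilon$. So $\mathcal L(X)$ annihilates the kernel of $\mathcal L(E)$. After restricting to the range of $\mathcal L(E)$, the determinant of $\mathcal L(X)$ is a hyperbolic polynomial of degree at most $d$ with cone $\mathcal K$. Now apply Theorem 4.3. □

## 5 Other maximal convex subcones

In this section, we show how far Theorem 4.3 can be strengthened. The examples are cones of accretive operators for a norm, a notion that goes back to Lumer and Phillips [8]. A norm on $\mathbb R^n$ is *absolute* if it depends only on the absolute values of the coordinates.

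**Lemma 5.1** *Let $\nu$ be an absolute norm on $\mathbb R^n$, differentiable at each point of a dense set $\Omega$. Then*
$$\mathcal A(\nu)=\{X:\nabla\nu(v)^TXv\ge0\ \text{ for all }v\in\Omega\}$$
*is a maximal convex subcone of $\mathcal P_0$, and $I$ is an interior point of it.*

**Proof.** For $v\in\Omega$, we have $\nabla\nu(v)^Tv=\nu(v)$ and $|\nabla\nu(v)^Tx|\le\nu(x)$ for all $x$. Hence
$$I-T\in\mathcal A(\nu)\quad\text{whenever }\nu(Tx)\le\nu(x)\text{ for all }x.\tag{5.1}$$
So $I$ is an interior point. Since $\nu$ is absolute, (5.1) applies to $T=I-e_ie_i^T$, and therefore $\mathcal I_+\subseteq\mathcal A(\nu)$.

If $X$ is interior, then $X-\varepsilon I\in\mathcal A(\nu)$ for some $\varepsilon>0$. This gives $\nu(Xv)\ge\varepsilon\nu(v)$ on $\Omega$, so $X$ is nonsingular. By Lemma 4.1 (i), $\mathcal A(\nu)\subseteq\mathcal P_0$.

Now let $X\notin\mathcal A(\nu)$. After rescaling a point of $\Omega$, we have $\nu(v)=1$, $w=\nabla\nu(v)$ and $w^TXv<0$. Choose $\varepsilon>0$ such that $y=(X+\varepsilon I)v$ satisfies $w^Ty<0$. Then $\nu(v+ty)\le1$ for some $t>0$. By (5.1),
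$$Y=t^{-1}\big(I-(v+ty)w^T\big)\in\mathcal A(\nu).$$
Since $Yv=-y$, we get $(X+Y)v=-\varepsilon v$. Thus $X+Y\notin\mathcal P_0$, and $\mathcal A(\nu)$ is maximal. □

**Theorem 5.2** *Let $2\le k\le n$. For $1\le i\le k$ and $\sigma\in\{\pm1\}^k$ with $\sigma_i=1$, define the $n\times(n-k+1)$ matrices*
$$A_i=\begin{pmatrix}e_i&0\\0&I_{n-k}\end{pmatrix},\qquad B_\sigma=\begin{pmatrix}\sigma&0\\0&I_{n-k}\end{pmatrix},$$
*where $e_i\in\mathbb R^k$. Then*
$$\mathcal C_k=\{X:A_i^TXB_\sigma\succeq0\ \text{ for all such }i,\sigma\}$$
*is a hyperbolic cone and a maximal convex subcone of $\mathcal P_0$. Its minimal polynomial has exactly $k2^{k-1}$ irreducible factors, each of degree $n-k+1$. In particular, $\mathcal C_2$ has four factors and degree $4n-4$.*

**Proof.** On $\mathbb R^k\times\mathbb R^{n-k}$, take the absolute norm
$$\nu(x,y)=(\|x\|_\infty^2+\|y\|_2^2)^{1/2}.$$
Let $\Omega$ consist of the points where $|x_i|$ has a unique maximizer $i$. At such a point, write $x=t\sigma$ with $\sigma_i=1$ and $|\sigma_l|<1$ for $l\neq i$. The gradient is a positive multiple of $(te_i,y)$. So $\mathcal A(\nu)$ is defined by the inequalities
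$$\begin{pmatrix}te_i\\ y\end{pmatrix}^TX\begin{pmatrix}t\sigma\\ y\end{pmatrix}\ge0.$$
They are continuous in all variables and affine in $\sigma$. Hence they are equivalent to the same inequalities for all $(t,y)$ and all sign vectors $\sigma$ with $\sigma_i=1$. Thus $\mathcal A(\nu)=\mathcal C_k$, and Lemma 5.1 gives maximality.

Since $A_i^TB_\sigma=I$, each $p_{i,\sigma}(X)=\det(A_i^TXB_\sigma)^s$ is hyperbolic with respect to $I$, and $\mathcal C_k$ is the cone of their product. These polynomials are irreducible. They are pairwise nonproportional, because the dual variety of $p_{i,\sigma}$ determines the ranges of $A_i$ and $B_\sigma$.

By Lemma 2.1 (iii), the minimal polynomial is the product of a nonempty subfamily. Consider the maps $X\mapsto Q^TXQ$, where $Q$ is a signed permutation of the first $k$ coordinates. They preserve $\mathcal C_k$ and permute the $p_{i,\sigma}$ transitively. So the subfamily is the whole family. □

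Thus every block size from $1$ to $n$ occurs in Theorem 4.3. The cone $\mathcal C_n$ is the classical cone of row diagonally dominant matrices with nonnegative diagonal; compare [2].

We end by showing that an irreducible boundary alone, without hyperbolicity, does not single out the NS-psd cone.

**Theorem 5.3** *The cone*
$$\mathcal Q=\Big\{X:\ \sum_{i,j}X_{ij}v_i^3v_j\ge0\ \text{ for all }v\in\mathbb R^n\Big\}$$
*is a maximal convex subcone of $\mathcal P_0$ with nonempty interior. The Zariski closure of its boundary is an irreducible hypersurface, but $\mathcal Q$ is not a hyperbolic cone.*

**Proof.** The first claim is Lemma 5.1 for the $\ell_4$-norm.

Let $f_X$ be the quartic form in the definition of $\mathcal Q$. If $X\in bd(\mathcal Q)$, then $f_X$ is nonnegative and has a real zero $v\ne0$. So $\nabla f_X(v)=0$.

For each complex $v\ne0$, the linear map $X\mapsto\nabla f_X(v)$ on complex matrices is onto $\mathbb C^n$. Indeed, if $v_i\neq0$, it sends $e_ic^T$ to $v_i^2(v_iI+3e_iv^T)c$, and $\det(v_iI+3e_iv^T)=4v_i^n\ne0$. Hence the pairs $(X,[v])$ with $\nabla f_X(v)=0$ form a vector bundle over $\mathbb P(\mathbb C^n)$, of total dimension $n^2-1$. Its image in the matrix space is an irreducible variety containing $bd(\mathcal Q)$. Since $bd(\mathcal Q)$ has dimension $n^2-1$, this image is its Zariski closure and is a hypersurface.

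Suppose that $\mathcal Q$ were hyperbolic. By Lemma 2.1 (iii), its minimal polynomial would be irreducible, and Theorem 4.3 would give $\mathcal Q=D\mathcal M^n_+$. That cone contains $\pm DY$ for every antisymmetric $Y$. But $\mathcal Q$ contains no line, because $f_X=0$ implies $X=0$. This is a contradiction. □

## 6 Conclusions

We have shown that the two properties of the NS-psd cone found in [12], hyperbolicity and maximality in $\mathcal P_0$, characterize it up to row scaling once the polynomial is irreducible or has degree at most $2n-2$. If $d(n)$ is the least degree of any other cone in $\mathcal M^n$ with both properties, then Theorems 4.3 and 5.2 give
$$2n-1\le d(n)\le4n-4.$$

We have not determined $d(n)$ exactly. Proposition 4.2 itself can be improved by at most one: for $n\geq3$, the $n$ cones of row type
$$X_{ii}\ge\Big((n-1)\sum_{j\ne i}X_{ij}^2\Big)^{1/2}$$
satisfy its hypotheses and have total degree $2n$. Their intersection is a proper subset of $\mathcal C_n$, so it is not maximal. A bound beyond $2n$ must therefore make further use of maximality. We also do not know whether a factor of row or column type can occur in Theorem 4.3. If none can, then every maximal convex subcone of $\mathcal P_0$ that is hyperbolic in $\mathcal M^n$ is spectrahedral.
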